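# A convexity proof of the linear convergence of an inertial extragradient method for strongly pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Hai, Thong and Vuong on the $R$-linear convergence of their self-adaptive inertial extragradient method in Hilbert spaces. The bifunction is assumed to be strongly pseudomonotone, of Lipschitz type, and convex and lower semicontinuous in its second variable. We rewrite the inertial recursion by means of two convex combinations. The larger of two distances to the solution then eventually shrinks by a fixed factor at every step, so the usual energy function with a negative term is not needed. The proof covers every inertial parameter $0\le\rho<(1-\mu)/10$, where $\mu\in(0,1)$ is the parameter of the stepsize rule. This interval strictly contains the original one, and the original rate is retained.

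**Keywords** Equilibrium problem · Inertial extragradient method · Strong pseudomonotonicity · Over-relaxation · $R$-linear rate

**Mathematics Subject Classification** 47J20 · 47J25 · 49J40

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $f:H\times H\to\mathbb R$ satisfies $f(x,x)=0$ for $x\in C$. The equilibrium problem $EP(f,C)$ asks for a point $u\in C$ with

$$f(u,y)\ge 0\qquad\forall y\in C. \tag{1}$$

Convex programs, variational inequalities and Nash games can be put in this form (Blum and Oettli 1994).

The extragradient method of Korpelevich (1976) was adapted to (1) by Tran et al. (2008). Inertial versions were studied by Vinh and Muu (2019) and Shehu et al. (2021), among others. Hai et al. (2024) combined a constant inertial parameter $\rho$ with stepsizes $\lambda_n$ that are computed from the iterates. Their method is recalled below as Algorithm 3.1. Their main result, Theorem 3.1, concerns $\gamma$-strongly pseudomonotone bifunctions of Lipschitz type that are convex and lower semicontinuous in the second variable. It gives $R$-linear convergence whenever, for some $\theta\in(0,1)$,

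$$0\le\rho\le\frac{\omega\epsilon}{\omega\epsilon+2\omega+\epsilon},\qquad 
\omega:=1-\min\Big\{\frac{(1-\mu)\theta}{4},\frac{\gamma\lambda}{2}\Big\},\qquad 
\epsilon:=\frac{(1-\mu)(1-\theta)\theta}{2}, \tag{2}$$

where $\lambda=\lim\lambda_n$.

The difficulty lies in the negative coefficient of the inertial point $t_n=(1+\rho)u_n-\rho u_{n-1}$. The standard remedy, which goes back to Alvarez and Attouch (2001), is an energy of the form

$$\|u_n-u\|^2-\rho\|u_{n-1}-u\|^2+b\|u_n-u_{n-1}\|^2 .$$

One expands $\|t_n-u\|^2$ and $\|u_{n+1}-t_n\|^2$, tunes $b$ so that the energy decreases geometrically, and then shows separately that it controls $\|u_n-u\|^2$. Hai et al. (2024) proceed in this way, as do Maulén et al. (2024) for general quasi-contractive operators. For a related one-step method, Hieu (2019, Theorem 5.2) shortens the argument by discarding the negative term. His bound on the inertia then tends to zero with $\gamma$. The bound in (2) does not, so this shortcut does not give the full theorem.

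We remove the negative coefficient by a change of variables. Let $p_n=2t_n-u_n$ be the point extrapolated twice as far as $t_n$. Then

$$t_n=\tfrac12u_n+\tfrac12p_n,\qquad p_{n+1}=2\rho\,p_n+(1-2\rho)z_n,$$

where $z_n$ is a slightly over-relaxed extragradient step from $t_n$. For small $\rho$ and large $n$, both $u_{n+1}$ and $z_n$ are closer to the solution than $t_n$ by a fixed factor. Since balls are convex, $\max\{\|u_n-u\|,\|p_n-u\|\}$ decreases geometrically. This replaces the whole energy argument. It works for all $0\le\rho<(1-\mu)/10$, whereas (2) forces $\rho<(1-\mu)/16$.

The ingredients have precedents. The estimate for one extragradient step is essentially that of Tran et al. (2008) and Hai et al. (2024), and the convergence of the stepsizes is due to Yang (2020). We reprove both. That a strongly quasi-nonexpansive step tolerates over-relaxation is classical (Cegielski 2012). Writing the inertial point as an average of the iterate and an auxiliary point is familiar from accelerated gradient methods (Nesterov 2004); see Jiang et al. (2026) for conversions between such forms. Bounding a multistep recursion by rewriting it with nonnegative coefficients is a technique from the numerical analysis of differential equations (Hundsdorfer et al. 2003). Our contribution is the choice of $p_n$ and the resulting proof, which we have not seen used for inertial extragradient methods.

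Section 2 contains the definitions and one elementary lemma. The theorem is proved in Sect. 3 and specialized to variational inequalities in Sect. 4. The algorithm is unchanged, so we report no new experiments.

## 2 Preliminaries

The bifunction $f$ is called

(i) *$\gamma$-strongly pseudomonotone on $C$*, where $\gamma>0$, if for all $x,y\in C$
$$f(x,y)\ge0\implies f(y,x)\le-\gamma\|x-y\|^2;$$

(ii) *of Lipschitz type on $H$*, with constants $c_1,c_2>0$, if for all $x,y,z\in H$
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2 .$$

We use the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and the identity

$$\|(1-a)x+ay\|^2=(1-a)\|x\|^2+a\|y\|^2-a(1-a)\|x-y\|^2\qquad\forall a\in\mathbb R. \tag{3}$$

If $g:H\to\mathbb R$ is convex and lower semicontinuous and $t\in H$, then $\phi:=g+\|\cdot-t\|^2$ is strongly convex and lower semicontinuous, so it has exactly one minimizer on $C$. The following property of that minimizer is well known.

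**Lemma 2.1** *The minimizer $z$ of $\phi$ on $C$ satisfies $\phi(z)+\|y-z\|^2\le\phi(y)$ for all $y\in C$.*

*Proof* For $a\in(0,1)$, convexity of $g$ and (3) give

$$\phi(z)\le\phi((1-a)z+ay)\le(1-a)\phi(z)+a\phi(y)-a(1-a)\|y-z\|^2 .$$

Subtract $(1-a)\phi(z)$, divide by $a$ and let $a\to0$. ∎

**Definition 2.1** A sequence $\{x_n\}$ converges *$R$-linearly* to $x$ if $\|x_n-x\|\le Kq^n$ for all $n$, with constants $K>0$ and $q\in[0,1)$.

## 3 Convergence analysis

We first recall the method.

**Algorithm 3.1** (Hai et al. 2024)

**Initialization.** Choose $u_0,u_1\in H$, $\lambda_1>0$, $\rho\in[0,1)$, $\mu\in(0,1)$ and a summable sequence $\tau_n\ge0$. Set $n=1$.

**Step 1.** Put
$$t_n=u_n+\rho(u_n-u_{n-1}),\qquad v_n=\operatorname*{argmin}_{y\in C}\Big\{\lambda_nf(t_n,y)+\tfrac12\|y-t_n\|^2\Big\}.$$
Stop if $v_n=t_n$.

**Step 2.** Put
$$u_{n+1}=\operatorname*{argmin}_{y\in C}\Big\{\lambda_nf(v_n,y)+\tfrac12\|y-t_n\|^2\Big\}.$$
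With
$$D_n:=\|t_n-v_n\|^2+\|u_{n+1}-v_n\|^2,\qquad \Delta_n:=f(t_n,u_{n+1})-f(t_n,v_n)-f(v_n,u_{n+1}),$$
define
$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu D_n}{2\Delta_n},\ \lambda_n+\tau_n\Big\}&\text{if }\Delta_n>0,\\[2mm] \lambda_n+\tau_n&\text{otherwise.}\end{cases} \tag{4}$$
Increase $n$ by one and go to Step 1.

We work under the following assumptions.

**Condition 1**

- (A1) $f$ is $\gamma$-strongly pseudomonotone on $C$.
- (A2) $f$ is of Lipschitz type on $H$ with constants $c_1,c_2$.
- (A3) For each $x\in H$, the function $f(x,\cdot)$ is convex and lower semicontinuous.

Hai et al. (2024) also list a constraint qualification (A4), which we do not use.

**Remark 3.1** Under Condition 1, problem (1) has exactly one solution, denoted by $u$. Hai et al. (2024) quote this fact from Muu and Quy (2015). It is usually stated with a continuity assumption on $f(\cdot,y)$, so the Appendix verifies it under Condition 1 alone.

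If the algorithm stops, then $t_n=v_n\in C$, and Lemma 2.1 gives $f(t_n,y)\ge0$ for all $y\in C$. Thus $t_n=u$. From now on we assume that the algorithm does not stop.

**Lemma 3.1** *Under Condition 1, the stepsizes $\lambda_n$ converge to some $\lambda>0$.*

*Proof* Let $c=\max\{c_1,c_2\}$. By (A2) we have $\Delta_n\le cD_n$, so (4) gives

$$\min\{\lambda_n,\mu/(2c)\}\le\lambda_{n+1}\le\lambda_n+\tau_n .$$

Hence $\lambda_n\ge\min\{\lambda_1,\mu/(2c)\}>0$, and $\lambda_n+\sum_{k\ge n}\tau_k$ is nonincreasing. The claim follows because $\sum_{k\ge n}\tau_k\to0$. ∎

The next lemma says that the extragradient step contracts toward $u$, even when it is prolonged a little.

**Lemma 3.2** *Assume Condition 1. Let $s\ge0$ and $\delta>0$ satisfy $s+\delta<(1-\mu)/2$ and $\delta<\gamma\lambda$, and put $z_n:=u_{n+1}+s(u_{n+1}-t_n)$. Then, for all large $n$,*

$$\max\{\|u_{n+1}-u\|^2,\ \|z_n-u\|^2\}\le(1-\delta)\|t_n-u\|^2 .$$

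*Proof* Apply Lemma 2.1 to $v_n$ with $y=u_{n+1}$, and to $u_{n+1}$ with $y=u$:

$$\begin{aligned}
2\lambda_nf(t_n,v_n)+D_n&\le2\lambda_nf(t_n,u_{n+1})+\|u_{n+1}-t_n\|^2,\\
2\lambda_nf(v_n,u_{n+1})+\|u_{n+1}-t_n\|^2+\|u_{n+1}-u\|^2&\le2\lambda_nf(v_n,u)+\|t_n-u\|^2 .
\end{aligned}$$

By (4), $2\lambda_{n+1}\Delta_n\le\mu D_n$. Since $f(u,v_n)\ge0$, (A1) gives $f(v_n,u)\le-\gamma\|v_n-u\|^2$. Adding the two displayed inequalities therefore yields

$$\|u_{n+1}-u\|^2\le\|t_n-u\|^2-\Big(1-\mu\frac{\lambda_n}{\lambda_{n+1}}\Big)D_n-2\gamma\lambda_n\|v_n-u\|^2 .$$

By Lemma 3.1, for large $n$ we have $1-\mu\lambda_n/\lambda_{n+1}\ge2s+2\delta$ and $\gamma\lambda_n\ge\delta$. Moreover, $2D_n\ge\|u_{n+1}-t_n\|^2$ and $2(D_n+\|v_n-u\|^2)\ge\|t_n-u\|^2$. Thus

$$\|u_{n+1}-u\|^2+s\|u_{n+1}-t_n\|^2\le(1-\delta)\|t_n-u\|^2, \tag{5}$$

which proves the bound for $u_{n+1}$. Finally, (3) with $a=-s$ and (5) give

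$$\|z_n-u\|^2=(1+s)\big(\|u_{n+1}-u\|^2+s\|u_{n+1}-t_n\|^2\big)-s\|t_n-u\|^2\le\big(1-(1+s)\delta\big)\|t_n-u\|^2 ,$$

which implies the bound for $z_n$. ∎

We can now prove the main result.

**Theorem 3.1** *Assume Condition 1 and let $0\le\rho<(1-\mu)/10$. Then the sequence $\{u_n\}$ of Algorithm 3.1 converges $R$-linearly to $u$. More precisely, $\|u_n-u\|^2=O((1-\eta)^n)$ whenever*

$$0<\eta<\min\Big\{\frac{1-\mu}{2}-5\rho,\ (1-2\rho)\gamma\lambda\Big\}. \tag{6}$$

*Proof* The minimum in (6) is positive. Fix such an $\eta$ and put $s=4\rho/(1-2\rho)$ and $\delta=\eta/(1-2\rho)$. Lemma 3.2 applies, because $\delta<\gamma\lambda$ and

$$4\rho+\eta<\frac{1-\mu}{2}-\rho\le(1-2\rho)\frac{1-\mu}{2}.$$

Let $p_n:=u_n+2\rho(u_n-u_{n-1})$. Then $t_n$ is the midpoint of $u_n$ and $p_n$, and so

$$p_{n+1}=(1+2\rho)u_{n+1}-2\rho(2t_n-p_n)=2\rho\,p_n+(1-2\rho)z_n . \tag{7}$$

Put $M_n:=\max\{\|u_n-u\|^2,\|p_n-u\|^2\}$. By convexity of the squared norm, $\|t_n-u\|^2\le M_n$. For large $n$, Lemma 3.2 and (7) now give

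$$\begin{aligned}
\|u_{n+1}-u\|^2&\le(1-\delta)M_n\le(1-\eta)M_n,\\
\|p_{n+1}-u\|^2&\le2\rho M_n+(1-2\rho)(1-\delta)M_n=(1-\eta)M_n .
\end{aligned}$$

Hence $M_{n+1}\le(1-\eta)M_n$ for all large $n$, and the theorem follows. ∎

The original theorem is a special case, together with the rate obtained in its proof.

**Corollary 3.1** (Hai et al. 2024, Theorem 3.1) *Assume Condition 1, and let $\rho$ satisfy (2) for some $\theta\in(0,1)$. Then $\{u_n\}$ converges $R$-linearly to $u$, and $\|u_n-u\|^2=O(\omega^n)$.*

*Proof* By (2),

$$\rho<\frac\epsilon2=\frac{(1-\mu)\theta(1-\theta)}{4}\le\frac{1-\mu}{16},$$

so Theorem 3.1 applies and gives $R$-linear convergence. For the rate, note that $(1-2\rho)\gamma\lambda>\gamma\lambda/2$ and

$$\frac{1-\mu}{2}-5\rho>\frac{1-\mu}{4}\big(2-5\theta+5\theta^2\big)>\frac{(1-\mu)\theta}{4},$$

since $5\theta^2-6\theta+2$ has no real root. Thus $\eta=1-\omega$ satisfies (6). ∎

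**Remark 3.2** Unlike (2), the hypothesis of Theorem 3.1 involves neither $\gamma$ nor the limit $\lambda$, so it can be checked before the algorithm is run. We do not claim that the constant $1/10$ is optimal. The energy method can be tuned to allow larger inertia; compare Maulén et al. (2024, Sect. 3.3).

## 4 Application to variational inequalities

Given $F:H\to H$, take $f(x,y)=\langle F(x),y-x\rangle$. Problem (1) then asks for $u\in C$ with

$$\langle F(u),y-u\rangle\ge0\qquad\forall y\in C. \tag{8}$$

Writing $P_C$ for the metric projection onto $C$, Algorithm 3.1 becomes

$$t_n=u_n+\rho(u_n-u_{n-1}),\qquad v_n=P_C(t_n-\lambda_nF(t_n)),\qquad u_{n+1}=P_C(t_n-\lambda_nF(v_n)), \tag{9}$$

with stepsizes (4), where now

$$\Delta_n=\langle F(t_n)-F(v_n),u_{n+1}-v_n\rangle .$$

The denominator displayed in Algorithm 4.1 of Hai et al. (2024) has the opposite sign. We use the sign that results from specializing Algorithm 3.1.

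**Theorem 4.1** *Let $F$ be $L$-Lipschitz continuous on $H$. Suppose that, for some $\gamma>0$ and all $x,y\in C$,*

$$\langle F(x),y-x\rangle\ge0\implies\langle F(y),y-x\rangle\ge\gamma\|x-y\|^2 .$$

*If $0\le\rho<(1-\mu)/10$, and in particular if (2) holds, then the iteration (9) with stepsizes (4) either stops at the unique solution of (8) or converges to it $R$-linearly.*

*Proof* Assumption (A1) is the stated implication, and (A3) holds because $f(x,\cdot)$ is continuous and affine. Assumption (A2) follows from

$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle\le\frac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$

Now apply Remark 3.1 and Theorem 3.1. ∎

## Appendix: Existence and uniqueness of the solution

This appendix justifies Remark 3.1 by the standard argument through the Minty problem. It is independent of the algorithm. We use Lemma 1 of Fan (1961), in the following form for the weak topology.

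*Let $K(y)\subseteq H$, $y\in C$, be weakly compact sets. If $\operatorname{conv}\{y_1,\dots,y_m\}\subseteq\bigcup_iK(y_i)$ for all $y_1,\dots,y_m\in C$, then $\bigcap_{y\in C}K(y)\ne\emptyset$.*

Assume Condition 1 and let

$$K(y)=\{x\in C: f(y,x)+\gamma\|x-y\|^2\le0\}.$$

By (A3), this set is closed and convex. It is bounded, because $f(y,\cdot)$ has a continuous affine minorant. Hence it is weakly compact. If $x=\sum_ia_iy_i$ is a convex combination of points of $C$, then $0=f(x,x)\le\sum_ia_if(x,y_i)$. So $f(x,y_i)\ge0$ for some $i$, and $x\in K(y_i)$ by (A1). Fan's lemma thus provides $u\in C$ with $f(y,u)\le0$ for all $y\in C$.

Let $z\in C$, $a\in(0,1)$ and $y=u+a(z-u)$. By (A2) for the triple $(u,y,u)$, and then by (A3),

$$-(c_1+c_2)a^2\|z-u\|^2\le f(u,y)+f(y,u)\le f(u,y)\le af(u,z).$$

Dividing by $a$ and letting $a\to0$ gives $f(u,z)\ge0$, so $u$ solves (1). If $u'$ is also a solution, then (A1) gives $0\le f(u',u)\le-\gamma\|u-u'\|^2$, so $u'=u$. ∎

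## References

Alvarez F, Attouch H (2001) An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal 9:3–11

Blum E, Oettli W (1994) From optimization and variational inequalities to equilibrium problems. Math Student 63:123–145

Cegielski A (2012) Iterative methods for fixed point problems in Hilbert spaces. Lecture Notes in Mathematics, vol 2057. Springer, Berlin

Fan K (1961) A generalization of Tychonoff's fixed point theorem. Math Ann 142:305–310

Hai LTT, Thong DV, Vuong PT (2024) An inertial extragradient method for solving strongly pseudomonotone equilibrium problems in Hilbert spaces. Comput Appl Math 43, published online 9 August 2024

Hieu DV (2019) New inertial algorithm for a class of equilibrium problems. Numer Algorithms 80:1413–1436. arXiv:1710.06544

Hundsdorfer W, Ruuth SJ, Spiteri RJ (2003) Monotonicity-preserving linear multistep methods. SIAM J Numer Anal 41:605–623

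Jiang T, Yang T, Chi Y, Cutkosky A, Kallusky D, Defazio A, Xiao L (2026) Optimizers through the lens of fixed-point iterations. arXiv:2612.29715

Korpelevich GM (1976) The extragradient method for finding saddle points and other problems. Ekon Mat Metody 12:747–756

Maulén JJ, Fierro I, Peypouquet J (2024) Inertial Krasnoselskii–Mann iterations. Set-Valued Var Anal 32:10. arXiv:2210.03791

Muu LD, Quy NV (2015) On existence and solution methods for strongly pseudomonotone equilibrium problems. Vietnam J Math 43:229–238

Nesterov Y (2004) Introductory lectures on convex optimization: a basic course. Kluwer, Boston

Shehu Y, Iyiola OS, Thong DV, Van NTC (2021) An inertial subgradient extragradient algorithm extended to pseudomonotone equilibrium problems. Math Methods Oper Res 93:213–242

Tran DQ, Dung ML, Nguyen VH (2008) Extragradient algorithms extended to equilibrium problems. Optimization 57:749–776

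Vinh NT, Muu LD (2019) Inertial extragradient algorithms for solving equilibrium problems. Acta Math Vietnam 44:639–663

Yang J (2020) The iterative methods for solving pseudomonotone equilibrium problems. J Sci Comput 84:50
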